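# A Sharp Threshold for Searching Random Game Trees with Forced Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit methods search huge game trees by cutting the branches that are sub-optimal with high confidence. We ask when such cuts can succeed, in random two-player trees of depth $D$ whose payoff is a sum of i.i.d. increments attached to the moves. The increments have an even, bounded density with bounded support. Each position is *forced* (it has one legal move) with probability $p\in(0,1)$, and otherwise has $b\ge3$ moves. We show that the cost of search changes abruptly at $p=1/(b-1)$. Below this value, an algorithm that knows the law of the tree and observes increments finds the optimal first move with probability $1-\beta$ after $\mathrm{poly}(1/\beta)$ node visits, whatever the depth. From noisy rewards at the leaves alone, it finds the whole optimal line with $\mathrm{poly}(D/\beta)$ samples. Above this value, for large $D$, every algorithm limited to $\exp(c\sqrt D)$ visits or samples misses the optimal first move with probability bounded away from zero.

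## 1 Introduction

Bandit algorithms such as UCT [17] are applied to game trees far too large to be read, in the hope that a few samples suffice to discard most branches. Coquelin and Munos [9] showed that UCT can be misled for an extremely long time. They proposed to cut a branch only when a smoothness assumption shows it to be sub-optimal with high confidence. Their analysis concerns max search, and they expected similar results for minimax search.

In this paper we ask which two-player games can be searched cheaply by any method. In a natural random model, the answer is decided by the frequency of forced moves. When they are frequent, the game contains a hard max search. When they are rare, the number of nodes needed to choose a move does not depend on the depth.

We consider a tree of depth $D$ in which the non-leaf nodes have i.i.d. numbers of children in $\{1,\dots,b\}$, with generating function $G$. A node with one child is *forced*. This has probability $p=G'(0)$, and we assume $0<p<1$.

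Each node $u$ other than the root carries an independent increment $\xi_u$, with an even density $\varphi\le M$ supported in $[-1,1]$. Let $S_u$ be the sum of the increments from the root to $u$. The value $V_u$ is $S_u$ at a leaf. At other nodes it is the maximum (at even depths) or the minimum (at odd depths) of the values of the children. The *optimal line*, along which both players choose a best child, is almost surely unique.

We use two kinds of feedback. In both, the algorithm may know $G$, $\varphi$ and $D$, and probabilities include the draw of the tree.

- With **exact feedback**, a *visit* to a node whose parent has been visited reveals its increment and its number of children.
- With **bandit feedback**, as in [9], the algorithm runs *trajectories* from the root to a leaf $j$. It sees only the available moves and an independent reward in $[0,1]$, whose law is determined by its mean $\mu_j\stackrel{\rm def}{=}\frac12+\frac{S_j}{2D}$.

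Our main result (Theorem 5) concerns $G(t)=pt+(1-p)t^b$ with $b\ge3$:

- If $p<1/(b-1)$, the first $d$ moves of the optimal line can be found with probability $1-\beta$ using $(d/\beta)^C$ visits, or $D^2(d/\beta)^C$ trajectories.
- If $p>1/(b-1)$ and $D$ is large, then $\exp(c\sqrt D)$ visits or trajectories leave a constant probability of error on the first move.

On both sides of the threshold, the means $\mu_j$ below a node of depth $d$ differ by at most $(D-d)/D$. This is the linear smoothness of [9], so smoothness alone does not explain the difference.

Sums of independent increments are a classical model of correlated leaves [20], and UCT was first tested on a win/loss version of it [17]. On a regular tree, a procedure that is always right reads at least $b^{\lfloor D/2\rfloor}$ leaves [16], and the sample bounds of [15] for bandit minimax search are sums over all leaves. For incremental games on regular trees, the growth and concentration of the value are studied in [10, 6], and its tightness and dependence on deep levels in [5]. The cost of searching random one-player trees is studied in [14, 21, 1].

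The closest work is that of Martin and Stasiński [19], on Galton–Watson game trees with i.i.d. leaves and no increments. They identified the subtree of forced lines and showed that the limiting value has atoms at its extremes when this subtree is supercritical. They also noted the change at $p=1/2$ for $b=3$. We borrow this subtree and their map $\Psi$ below. Our contribution is the transition in the cost of search. It is in line with the empirical finding that tactical traps hurt sampling-based search [22].

Section 2 proves the lower bound. Section 3 studies the law of the value when forced moves are rare, and Section 4 deduces that a full lookahead of depth $k$ has error $O(1/k)$. Section 5 reaches the same accuracy at polynomial cost by means of cuts, and Section 6 treats noisy rewards. Section 7 locates the threshold.

**Preliminaries and additional notations.** Define
$$H(t)\stackrel{\rm def}{=}1-G(1-t),\qquad \Psi\stackrel{\rm def}{=}G\circ H,\qquad \rho\stackrel{\rm def}{=}\Psi'(0)=p\,G'(1).$$
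Let $t_*$ be the root of $t+H(t)=1$. Then $G(1-t_*)=t_*$ and $\Psi(t_*)=t_*$. We prove the bounds for any $G$ satisfying one of two assumptions.

**Assumption Q (quiet games):** $\rho<1$, $H'(t_*)>1$, and $\Psi(t)<t$ on $(0,t_*)$.

**Assumption F (forcing games):** $\rho>1$, and for some $\epsilon>0$, $\Psi(t)\le\rho t-\epsilon t^2$ on $[0,t_*]$.

The constants $c,C>0$ and $\theta<1$ may change from line to line. They may depend on $G$ and $\varphi$, but never on $D$. We write $\|\cdot\|$ for the norm of $L^1(\mathbb R)$, and $h(u)$ for the height of $u$, that is, $D$ minus its depth.

Let $X_n^+$ (resp. $X_n^-$) be the value of a game of depth $n$ in which Max (resp. Min) moves first, and let $\tau_n^\pm(x)=\mathbb P(X_n^\pm\ge x)$. Then
$$\tau_{n+1}^+=H(\varphi*\tau_n^-),\qquad \tau_{n+1}^-=G(\varphi*\tau_n^+).\tag{1}$$

**Lemma 1.** *For all $n$, $\tau_n^-(1)\le t_*$ and $\tau_n^+(1)\le1-t_*$.*

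*Proof.* The case $n=0$ is clear. For $n\ge1$, the variables $X_n^+$ and $-X_n^-$ have the same atomless law. Deleting the last level changes a value by at most $1$. Hence
$$H(\tau_n^-(1))\le\tau_{n+1}^+(0)\le\tau_n^+(-1)=1-\tau_n^-(1).$$
This gives the first bound. The second follows in the same way from $G(\tau_n^+(1))\le1-\tau_n^+(1)$. □

We also recall three facts on branching random walks. The first two are from [2] and the third is from [3].

**Proposition 1.** *Consider a supercritical branching random walk started at $0$, with bounded offspring and bounded non-lattice displacements. Write $S_w$ for the position of a particle and $|w|$ for its generation. Suppose that $\lambda>0$ and $\nu$ satisfy*
$$\mathbb E\sum_{|w|=1}e^{\lambda(S_w-\nu)}=1,\qquad \mathbb E\sum_{|w|=1}(S_w-\nu)e^{\lambda(S_w-\nu)}=0.$$
*Let $M_n=\max_{|w|=n}S_w$, with $\max\emptyset=-\infty$, and $m_n=\nu n-\frac3{2\lambda}\log n$. Then:*

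*(i) $\liminf_n\mathbb P(M_n\ge m_n)>0$.*

*(ii) $\mathbb P(M_n\ge m_n+y)\le C(1+y_+)e^{-\lambda y}$ for all $n\ge1$ and all $y$.*

*(iii) $\sqrt n\sum_{|w|=n}e^{\lambda(S_w-\nu n)}$ converges in probability to a finite limit.*

## 2 Lower bound for forcing games

Along a line where every move of Min is forced, Max plays alone. When $\rho>1$, such lines reach the leaves with probability bounded below. The best of them owes its value to a rare event deep in the tree, as in the description of extremal particles by Lalley and Sellke [18]. We show that this event can decide the first move and is too rare to be found.

**Theorem 1.** *Assume F. There exist $c,\beta_0>0$ such that, for all large $D$, every algorithm using at most $\exp(c\sqrt D)$ visits or trajectories returns a sub-optimal first move with probability at least $\beta_0$. This holds even if the first $D/3$ levels are revealed for free.*

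*Proof.* **The forced lines.** Start from a Min node. Call particles of generation $k$ the nodes $2k$ levels below it that are reached by a path on which all moves of Min are forced. The position of a particle is the sum of the increments on this path. This is a branching random walk with mean offspring $\rho$.

Let $\Lambda(\lambda)=\log\rho+2\log\mathbb Ee^{\lambda\xi}$. The function $\lambda\Lambda'-\Lambda$ is negative at $0$. It tends to $+\infty$, because $\xi$ is bounded and has no atom. So Proposition 1 applies, with $\lambda$ a zero of this function and $\nu=\Lambda'(\lambda)$.

Max can steer the play to any particle, so $X_{2k}^-\ge M_k$. The tails $\bar\tau_k(x)=\mathbb P(M_k\ge x)$ satisfy
$$\bar\tau_{k+1}=p\,\varphi*H(\varphi*\bar\tau_k).$$

**The game is not much better than its forced lines.** We claim that for some $K$,
$$\tau_{2k}^-(x)\le K\bar\tau_k(x-3)\quad\text{for all }k,x.\tag{2}$$
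By symmetry of the increments, $\bar\tau_k(0)$ is at least half the survival probability. So (2) holds for $x\le3$ if $K$ is large. For $x>3$ it holds when $k=0$, and we proceed by induction.

For $K$ large and $t\le t_*$, Assumption F gives
$$\Psi(t)\le\rho t-b^2t^2/K\le KpH(t/K).$$
By Lemma 1, $\varphi*\tau_{2k}^-\le t_*$ on $[2,\infty)$. Using (1) and the convexity of $G$, we get for $x>3$
$$\tau_{2k+2}^-(x)\le\big[\varphi*\Psi(\varphi*\tau_{2k}^-)\big](x)\le Kp\big[\varphi*H(\varphi*\bar\tau_k)\big](x-3),$$
which proves (2).

Now let $n=\lfloor(D-1)/2\rfloor$. Let $u$ be the first child of the root, let $X=V_u-S_u$, and start the walk at $u$. Since $X$ is within $1$ of the value of the game stopped $2n$ levels below $u$, we have
$$X\ge M_n-1,\qquad \lim_{y\to\infty}\ \sup_{D\ge3}\ \mathbb P(X\ge m_n+y)=0.\tag{3}$$

**A good forced line may remain hidden.** Let $k=\lfloor n/2\rfloor$. We give the algorithm the whole tree except the subtrees rooted $2k$ levels below $u$. We reveal such a subtree entirely as soon as a visit or a trajectory enters it. Let $\mathcal F$ be the final information of the algorithm. Given $\mathcal F$, the subtrees not entered are independent and have their original law.

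We claim that there are $\alpha,c>0$ with the following property. For every $y$ there is $\epsilon_y>0$ such that, for large $D$,
$$\mathbb P(M_n\ge m_n+y\mid\mathcal F)\ge\epsilon_y\quad\text{on }\mathcal G_y,\tag{4}$$
where $\mathcal G_y$ has probability at least $\alpha$ and depends only on the first $2k$ levels below $u$.

Choose $\alpha$ with $\bar\tau_l(m_l)\ge4\alpha$ for large $l$. Since $\nu$ is the mean of $\xi+\xi'$ under an exponential tilt, there is $t>\nu$ with $c_1\stackrel{\rm def}{=}p\,\mathbb P(\xi+\xi'\ge t)>0$. Following one child gives
$$\bar\tau_{l+1}(x+t)\ge c_1\bar\tau_l(x).\tag{5}$$
Fix an integer $j\ge0$ with $j(t-\nu)\ge y$, and put $n'=n-j$. For $|w|=k$, let
$$x_w=\nu k-S_w,\qquad \pi_w=\bar\tau_{n'-k}(m_{n'}-S_w).$$
A union bound gives $\mathbb E\min(1,\sum_w\pi_w)\ge4\alpha$. So $\sum_w\pi_w\ge2\alpha$ with probability at least $2\alpha$. By Proposition 1(iii), $\sum_we^{-\lambda x_w}\le C/\sqrt n$ with probability at least $1-\alpha$. Let $\mathcal G_y$ be the event that both hold.

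For large $D$ we have $n'-k\ge n'/3$, so Proposition 1(ii) gives $\pi_w\le C(1+(x_w)_+)e^{-\lambda x_w}$. Separate the particles according to whether $x_w\le L$, where $L$ is large. On $\mathcal G_y$, the sum of $\pi_w$ over any $N$ particles is then at most
$$C(1+L)\big(n^{-1/2}+Ne^{-\lambda L}\big).$$
This is at most $\alpha$ if $L$ is a small enough multiple of $\sqrt n$ and $N\le e^{\lambda L/2}$. This fixes $c$, independently of $y$.

Hence, on $\mathcal G_y$, the particles whose subtrees were not entered have $\sum\pi_w\ge\alpha$. By (5), each has probability at least $c_1^j\pi_w$ of having a descendant in generation $n$ at or above $m_{n'}+jt\ge m_n+y$. This proves (4) with $\epsilon_y=1-\exp(-c_1^j\alpha)$.

**The first move.** By (3), choose $y_0$ such that $\mathbb P(X\ge m_n+y_0)\le\alpha/4$. Suppose that the root is not forced, which has probability $1-p$. Then $u$ is optimal exactly when $X>x$, where
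$$x=\max_{u'\ne u}V_{u'}-S_u$$
and $u'$ ranges over the children of the root. The threshold $x$ is independent of the subtree below $u$.

Applying (3) and (4) to a second child shows that $\mathbb P(x\ge m_n+y_0)\ge\alpha\epsilon_{y_0+3}$. By (3) again, there is $y_1$ such that $x\in[m_n+y_0,m_n+y_1]$ with probability bounded below.

Condition on such a value of $x$. If the algorithm answers $u$ with probability at least $\alpha/2$, it errs with probability at least $\alpha/4$. Otherwise, with probability at least $\alpha/2$, it rejects $u$ while $\mathcal G_{y_1+2}$ holds. By (3) and (4), it then errs with conditional probability at least $\epsilon_{y_1+2}$. □

## 3 Quiet games

Assumption Q is in force in Sections 3 to 6. We first show that the law of the value is stable under perturbations. The recursion (1) behaves like a bistable reaction-diffusion equation, and we follow the pattern of the stability proofs for such equations [12, 8].

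**Lemma 2.** *For all $n$ and $x\ge0$, $\mathbb P(|X_n^\pm|\ge x)\le Ce^{-cx}$.*

*Proof.* Let $w_n^-=t_*-\tau_n^-$ and $w_n^+=1-t_*-\tau_n^+$. They are nonnegative on $[1,\infty)$ by Lemma 1. Since $H'(t_*)=G'(1-t_*)>1$, (1) yields $\kappa>1$ and $0<\eta<\min(t_*,1-t_*)$ such that
$$w_{n+1}^\pm\ge\kappa\min(\eta,\varphi*w_n^\mp)\quad\text{on }[2,\infty).$$
Choose $\omega\in(0,1)$ with $\kappa\cos\omega\ge1$. Let $\psi(x)=\eta\sin(\omega(x-2))$ on $[2,2+\pi/\omega]$, and $\psi=0$ elsewhere. As $\varphi$ is even and supported in $[-1,1]$, we have $\varphi*\psi\ge\psi\cos\omega$. By induction, $w_n^\pm\ge\psi$ on $[1,\infty)$.

Thus $\tau_n^-(x_0)\le t_*-\eta$ for all $n$, where $x_0=2+\pi/(2\omega)$. Now $\tau_{n+2}^-(x+2)\le\Psi(\tau_n^-(x))$, and $\Psi(t)\le\theta t$ on $[0,t_*-\eta]$. So $\tau_n^-(x_0+2k)\le\theta^k$, the left side being zero if $n<2k$. Also $\tau_{n+1}^+(x+1)\le b\tau_n^-(x)$. The lower tails follow by symmetry. □

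An *orbit* is a sequence of distribution functions satisfying
$$F_n=\varphi*P_n,\qquad P_{n+1}=T_n(F_n),$$
where $T_n$ is alternately $G$ (a Max level) and $H$ (a Min level), starting with either. It gives the successive laws of $V_u-S_u$ when the leaves carry extra i.i.d. terms of law $P_0$. A translate of an orbit is an orbit.

A family of orbits is *tight* if $\int(|x|-R)_+\,dP_n\to0$ as $R\to\infty$, uniformly over $n$ and the family. By Lemma 2, the two orbits started from the point mass at $0$ form a tight family.

The linearized recursion is
$$L_ng\stackrel{\rm def}{=}T_n'(F_n)\,(\varphi*g).$$
Note that $p\le T_n'\le b$ and $|T_n''|\le b^2$. For $n\ge1$, $P_n$ has a density $P_n'\le bM$, and $L_nP_n'=P_{n+1}'$. We abbreviate $L_{n+k-1}\cdots L_n$ by $L^k$. In the next two lemmas, the constants depend on the tight family but not on $n$.

**Lemma 3.** *For the orbits of a tight family and $g\in L^1$:*

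*(a) For every $R$, the densities $P_n'$ and $F_n'$ are bounded below on $[-R,R]$ by a positive constant, for all $n\ge n_R$.*

*(b) For $k\ge1$, $L^kg=\chi P_{n+k}'+r$, where $|\chi|\le C_1\|g\|$ and $\|r\|\le C\theta^k\|g\|$. In particular $\|L^kg\|\le C\|g\|$.*

*(c) There is a fixed $k_0$ such that $\|L^{k_0}g-\lambda P_{n+k_0}'\|\le\|g\|/4$ for some real $\lambda$ with $|\lambda|\le C\|g\|$.*

*Proof.* (a) The function $\varphi*\varphi$ is continuous and positive at $0$. So $\varphi^{*k}$ is bounded below on $[-2R,2R]$ for each large even $k$. The claim follows from tightness, since $P_{n+k}'\ge p^k\varphi^{*k}*dP_n$ and $F_n'=\varphi*P_n'$.

(b) The product $G'H'$ equals $\rho<1$ at both $0$ and $1$. By tightness, there are $R$ and $\theta<1$ such that
$$T_{n+1}'(F_{n+1}(x))\,T_n'(F_n(y))\le\theta\quad\text{whenever }|x|>R,\ |x-y|\le1.$$
So the part of $L^2g$ outside $[-R,R]$ has norm at most $\theta\|g\|$. The part inside is bounded pointwise by $b^2M\|g\|$, hence by $C\|g\|P_{n+2}'$ when $n\ge n_R$. A bound of this last form is preserved by all later operators.

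We repeat the argument on the outside part and sum a geometric series. The first $n_R$ steps, and a last single step if needed, cost a constant factor.

(c) We use a weighted norm, as in the proof of Harris' theorem in [13]. Take $C_1\ge1$, put $\Gamma=8C_1$, and define for $n\ge1$
$$N_n(g)=\inf\{\sup\chi-\inf\chi+\Gamma\|r\|:\ g=\chi P_n'+r\}.$$
Choose $R$ so that every $P_n$ has mass at most $1/(2\Gamma)$ outside $[-R,R]$. Choose $k$ so that $\varphi^{*k}$ is bounded below on $[-2R,2R]$ and $C\theta^k\le1/4$ in (b).

Let $g=\chi P_n'+r$. Subtracting a multiple of $P_n'$, we may assume $0\le\chi\le\ell$. Then $L^k(\chi P_n')=\tilde\chi P_{n+k}'$, where $\tilde\chi(x)$ is an average of $\chi$. For $|x|\le R$, the averaging density is at least $p^k\varphi^{*k}(x-y)P_n'(y)/(bM)$. These densities therefore share a component of some fixed mass $\alpha>0$.

Hence, on $[-R,R]$, $\tilde\chi$ stays in a subinterval of $[0,\ell]$ of length $(1-\alpha)\ell$. Projecting $\tilde\chi$ onto this subinterval leaves a remainder of norm at most $\alpha\ell/(2\Gamma)$. By (b), the term $L^kr$ contributes at most $2C_1\|r\|+\Gamma\|r\|/4=\Gamma\|r\|/2$. Thus
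$$N_{n+k}(L^kg)\le(1-\alpha/2)N_n(g).$$
Now $N_n(g)\le\Gamma\|g\|$, and $N_n(g)$ bounds the distance from $g$ to the multiples of $P_n'$. Iterating proves the claim, after one preliminary step if $n=0$. The bound on $\lambda$ follows from (b). □

**Lemma 4.** *Let $(P_n)$ be a translate of an orbit of a tight family. Let $(Q_n)$ be distribution functions with*
$$\|Q_0-P_0\|\le\eta_0,\qquad\|Q_{n+1}-T_n(\varphi*Q_n)\|\le\eta_{n+1}.$$
*If $\eta=\sum_n\eta_n\le c$, then $\|Q_n-P_n\|\le C\eta$ for all $n$. If moreover $\eta_n=0$ for $n\ge1$, there is $\gamma$ with $|\gamma|\le C\eta$ and $\|Q_n-P_n(\cdot-\gamma)\|\le C\theta^n\eta$.*

*Proof.* One step of the recursion is $b$-Lipschitz in $L^1$, and Taylor's formula gives
$$\|T_n(\varphi*Q)-P_{n+1}-L_n(Q-P_n)\|\le b^2M\|Q-P_n\|^2.$$
For $n\ge1$ we also have $\|P_n'(\cdot+t)-P_n'\|\le b\|\varphi(\cdot+t)-\varphi\|+b^2M|t|$. Hence $\|P_n(\cdot+\lambda)-P_n-\lambda P_n'\|=o(\lambda)$, uniformly.

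We define shifts $\gamma_j$ recursively, starting from $\gamma_0=0$, and set $q_j=\|Q_{jk_0}-P_{jk_0}(\cdot-\gamma_j)\|$. Apply Lemma 3(c) to this difference, and absorb the term $\lambda P'$ by taking $\gamma_{j+1}=\gamma_j-\lambda$. We get
$$|\gamma_{j+1}-\gamma_j|\le Cq_j,\qquad q_{j+1}\le\frac{q_j}4+o(q_j)+C\sum_{jk_0<n\le(j+1)k_0}\eta_n.$$
For small $\eta$, induction shows that the $q_j$ stay small enough for the term $o(q_j)$ to be at most $q_j/4$. So $\sum_jq_j\le C\eta$, and $q_j\le2^{-j}\eta$ in the second case.

Both claims follow at the times $jk_0$, since a shift by $\gamma$ moves a distribution function by $|\gamma|$ in $L^1$. The Lipschitz bound covers the other times. □

**Lemma 5.** *For any $\sigma$, the orbits with $\int x^2dP_0\le\sigma^2$ form a tight family. If $(P_n)$ and $(Q_n)$ are two of them with the same $T_0$, then $\|Q_n-P_n(\cdot-\gamma)\|\le C\theta^n$ for some $|\gamma|\le C$. The constants depend on $\sigma$.*

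*Proof.* Let $W$ have law $P_0$, and let $a$ be large. The law of $\max(W,a)$ is within $\sigma^2/a$ of the point mass at $a$. By Lemmas 2 and 4, its orbit stays within $C\sigma^2/a$ of the law of $a+X_n^\pm$. Since the recursion is monotone,
$$\int(x-2a)_+\,dP_n\le C\sigma^2/a+Ce^{-ca}.$$
The lower tail is symmetric, so the family is tight.

Now join $P_0$ to $Q_0$ by a bounded number of mixtures of the two, with consecutive ones close enough for Lemma 4. Adding up the shifts and the errors proves the second claim. □

## 4 Flat lookahead

An *evaluation* assigns to each node the number
$$Z_u\stackrel{\rm def}{=}S_u+W_u+\gamma_{h(u)}.$$
Here $W_u$ is a function of the shape and increments below $u$, and possibly of an independent random seed attached to $u$. It is the same function at all nodes of a given height. We require $\mathbb EW_u^2\le C$, and $|W_u|\le1$ at the leaves. With exact feedback we simply take $W=0$.

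For $z\le h(u)$, let $V_u^z$ be the value of $u$ when the game is stopped at height $z$ with payoffs $Z$. We set $\gamma_0=0$ and choose $\gamma_z$ so that $V^z$ and $V^0$ have the same expectation at the root. These $D$ numbers depend only on the laws, and not on the tree being searched.

Let $P_h^z$ be the distribution function of $V_u^z-S_u$ at height $h$. By Lemma 2, the laws $P_z^0$ have bounded second moments. Lemma 5, applied from height $z$, gives a shift that brings $P_h^z$ within $C\theta^{h-z}$ of $P_h^0$. The means agree at $h=D$, so this shift is at most $C\theta^{D-z}$. Therefore $|\gamma_z|\le C$ and
$$\|P_h^z-P_h^0\|\le C\theta^{h-z}.\tag{6}$$
All the orbits $(P_h^z)_{h\ge z}$ are translates of orbits of a single tight family.

We measure errors by their excess over a tolerance:
$$\mathcal E_s(Y)\stackrel{\rm def}{=}\mathbb E(|Y|-s)_+.$$
Note that $\mathcal E_{s+t}(Y+Y')\le\mathcal E_s(Y)+\mathcal E_t(Y')$.

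A quantity attached to the nodes $v$ of a given height is *local* if it is a fixed function of the shape, increments and seeds of the subtree of $v$, excluding $\xi_v$. The next lemma shows that minimax backups damp local errors. Its proof uses a bivariate recursion, as in [4].

**Lemma 6.** *There is $c_0>0$ with the following property. Let $0<s\le3$ and $h\ge z$. Suppose that $U_v-S_v$ is local at height $h$, and define $U$ above this height by minimax backups. Suppose that at the heights $l=h,\dots,h+k-1$, the distribution function of $U_v-S_v$ is within $c_0s$ of $P_l^z$ in $L^1$. Then, for $u$ of height $h+k$ and $v$ of height $h$,*
$$\mathcal E_s(U_u-V_u^z)\le Ce^{-csk}\,\mathcal E_s(U_v-V_v^z).$$

*Proof.* We drop the superscript $z$. For $w$ of height $l$, let
$$d_l(x)=\mathbb P(V_w-S_w\le x,\ U_w-S_w>x+s).$$
Then $\|d_l\|=\mathbb E(U_w-V_w-s)_+$. It suffices to bound this quantity, since changing all signs gives the opposite deviation.

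At a Max node, the event requires one child to satisfy both inequalities and the other children to satisfy the first one. So $d_{l+1}\le L_ld_l$. At a Min node, the other children must satisfy the second one. So
$$d_{l+1}(x)\le\big[H'(F_l(x+s))+b^2Mc_0s\big](\varphi*d_l)(x).$$
Let $K_l=L_l$ at Max levels and $K_lg=H'(F_l(\cdot+s))(\varphi*g)$ at Min levels. Since $H'$ is decreasing, $0\le K_l\le L_l$.

It is enough to prove that any product of $k$ consecutive operators $K_l$ has norm at most $Ce^{-csk}$. Indeed, expanding the perturbed product then bounds its norm by $C(e^{-cs}+Cc_0s)^k$, and we take $c_0$ small.

For $g\ge0$, define
$$N_l^+(g)=\inf\{\alpha+\Gamma\|r\|:\ g\le\alpha P_l'+r,\ \alpha\ge0,\ r\ge0\},$$
so that $\|g\|\le N_l^+(g)\le\Gamma\|g\|$.

Fix a large $R$. After a bounded number of steps, Lemma 3(a) gives $F_l(x+s)-F_l(x)\ge cs$ and $1-F_l(x+s)\ge c$ for $|x|\le R$. Since $p<1$, $G''$ is positive on $(0,1]$. So at a Min level,
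$$K_lP_l'\le(1-\kappa)P_{l+1}'+\kappa P_{l+1}'\mathbf 1_{\{|x|>R\}},\qquad\kappa=c_Rs\le1.$$
By Lemma 3(b) and tightness, we may choose $R$ so that all later images of the last term have norm at most $\kappa/(2\Gamma)$.

Take a block of $k_1\ge2$ steps, with $C\theta^{k_1}\le1/4$ in Lemma 3(b). It contains a Min level. It therefore sends $\alpha P'+r$ to a function for which $N^+$ is at most
$$(1-\kappa/2)\alpha+(C_1+\Gamma/4)\|r\|\le(1-\kappa/2)(\alpha+\Gamma\|r\|).$$
Iterating over such blocks gives the required bound. □

**Theorem 2.** *Assume Q. Let $z\le z'<h(u)$ and $k=h(u)-z'$. Then, for $0\le s\le3$,*
$$\mathcal E_s(V_u^{z'}-V_u^z)\le\frac Ck\,e^{-csk}.$$

*Proof.* Let $a_k$ be the supremum of $\mathbb E|V_u^{z'}-V_u^z|$ over all choices with this value of $k$. Tightness gives $a_k\le C$.

Let $k$ be large and $1/k\le s\le3$. By (6), the hypothesis of Lemma 6 holds from height $z'+\lceil k/2\rceil$ on. So
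$$\mathcal E_s(V_u^{z'}-V_u^z)\le Ce^{-csk}a_{\lceil k/2\rceil}.\tag{7}$$
Taking $s=C'/k$ with $C'$ large gives $a_k\le C'/k+a_{\lceil k/2\rceil}/4$. Hence $ka_k$ is bounded. Substituting this in (7) proves the claim in this range. When $k$ is bounded or $s<1/k$, the claim follows from $a_k\le C/k$. □

A flat lookahead thus reaches precision $s$ at depth $O(1/s)$, but its cost is exponential in $1/s$. The next section makes this cost polynomial.

## 5 Search with high confidence cuts

We first show that nearly optimal lines are few. Let $\mathcal T_t(u)$ be the set of nodes reached from $u$ by moves that each lose at most $t$ against the best move, according to $V^z$.

**Lemma 7.** *Let $g_v\ge0$ be local at the height $h(u)-k\ge z$. Then*
$$\mathbb E\sum_{v\in\mathcal T_t(u),\ h(v)=h(u)-k}g_v\le Ce^{Ctk}\,\mathbb Eg_v.$$

*Proof.* For a node $w$ lying $j$ levels above the nodes $v$, let $\Sigma_w$ be the corresponding sum. Let $\zeta_j(dx)=\mathbb E[\Sigma_w;\ V_w^z-S_w\in dx]$, and write $\|\zeta_j\|$ for the mass of this measure.

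The best child contributes $L\zeta_j$ to $\zeta_{j+1}$. Any other child contributes only if some sibling has a value in a given interval of length $t$. Conditionally on that child, this has probability at most $bMt$. So $\zeta_{j+1}-L\zeta_j$ has mass at most $b^2Mt\|\zeta_j\|$.

By Lemma 3(b), $\|\zeta_k\|\le C\|\zeta_0\|+Ct\sum_{j<k}\|\zeta_j\|$. The claim follows by induction. □

As in ProbCut [7], our algorithm uses coarse searches to cut moves from a finer search. At each node it applies successive elimination [11], so that expensive comparisons are made only between close moves.

Let $s_i=2^{-i}$ and $k_i=K2^i$. The integers $K,J,A,B$ are constants fixed in the proof. The index $i\ge0$ sets the precision and the index $n$ sets the confidence.

---

**Algorithm 1** Search with high confidence cuts

**Estimate**$(u,i,n,z)$, for $n\ge1$ and $h(u)\ge z$:

1. Set $z'=\max(z,\,h(u)-nk_i)$.
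2. If $i=0$, return $V_u^{z'}$, computed exhaustively. Otherwise return Search$(u,i,n,z')$.

**Search**$(u,i,n,z)$, for $i\ge1$ and $0\le h(u)-z\le nk_i$:

1. If $h(u)=z$, return $Z_u$.
2. Set $a=$ Estimate$(u,i-1,n+J,z)$.
3. Set $y=$ Block$(u)$, where Block$(v)$ is computed as follows.
   - If $h(v)=\max(z,\,h(u)-k_i)$, return Search$(v,i,n-1,z)$.
   - Otherwise run the rounds $l=0,\dots,i-1$, as long as at least two children of $v$ remain. In round $l$, compute Estimate$(j,l,n+J(i-l),z)$ for each remaining child $j$. Cut the children that are worse than the best estimate by more than $20s_l$, for the player to move.
   - Return the best of Block$(j)$ over the remaining children.
4. If step 3 needs more than $2^{n+J}A^iB^n$ visits, interrupt it and set $y=a$.
5. Return the point of $[a-3s_i,\,a+3s_i]$ closest to $y$.

---

Each call of Block, and each node read elsewhere, counts as one visit, including repetitions. All decisions depend only on differences of evaluations. So the cost of a call at $u$, and its output minus $S_u$, are local.

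**Theorem 3.** *Assume Q. For suitable $K,J,A,B$, the call* Estimate$(u,i,n,z)$ *makes at most $CA^iB^n$ visits in expectation, and its output $\hat V$ satisfies*
$$\mathcal E_{s_i}(\hat V-V_u^z)\le s_i2^{-n}.\tag{8}$$

*Proof.* We choose a small $\epsilon\le1/2$, and then large $K,J,B,A$, in this order. Constants written $C_K$ may depend on $K$ but not on $J,B,A$.

We use induction on $i$. For $i=0$, (8) follows from Theorem 2, and the cost is at most $2b^{nK}\le B^n$.

Let $i\ge1$ and $s=s_i$. Consider a call Search$(u,i,n,z)$, with output $O_u$, and write $V$ for $V^z$. Its *block* consists of all the descendants of $u$ down to height $\max(z,h(u)-k_i)$. At every bottom node of the block, let $U$ be the output that Search$(\cdot,i,n-1,z)$ would give. Extend $U$ to the block by minimax backups without cuts.

We prove the cost bound, together with
$$\mathbb E|O_u-U_u|\le\epsilon s2^{-n-1},\qquad\mathcal E_{s/2}(O_u-V_u)\le\epsilon s2^{-n},\tag{9}$$
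by induction on $n$. If $h(u)=z$, which includes the case $n=0$, we set $U_u=Z_u$ and there is nothing to prove.

**The values without cuts.** Between heights $z$ and $h(u)$, consider the laws of the Search outputs at the successive block boundaries, and of the uncut backups in between, all taken relative to $S$. They follow the orbit recursion except at the boundaries. By (9), the perturbations there add up to at most $\epsilon s$.

By Lemma 4, these laws are within $C\epsilon s\le c_0s/2$ of the orbit of $V$. This fixes $\epsilon$. So Lemma 6 applies in the block, with the tolerances $s/2$ and $5s$.

If the block ends at height $z$, then $U=V$. Otherwise it has $k_i=K/s$ levels. In both cases, for $K$ large,
$$\mathcal E_{s/2}(U_u-V_u)\le Ce^{-cK}\epsilon s2^{-n+1}\le\epsilon s2^{-n-2}.\tag{10}$$
By step 5, each bottom value is either exact or within $3s$ of an estimate with indices $(i-1,\,n-1+J)$. So (8) and Lemma 6 give, at every node $v$ of the block,
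$$\mathcal E_{5s}(U_v-V_v)\le Cs2^{-n-J}.\tag{11}$$

**The cuts.** Let $j,j'$ be two children of a node $v$ lying above the bottom of the block. Let $\Delta=V_j-V_{j'}$ and $\Delta_U=U_j-U_{j'}$. Let $\Delta_l$ be the difference of the estimates that round $l$ would give. Call $v$ *good* if, for all such pairs and all $l<i$,
$$|\Delta_l-\Delta|\le2s_l+|\Delta|/2,\qquad|\Delta_U-\Delta|\le10s+|\Delta|/2.$$

The left sides do not depend on $\xi_j$ and $\xi_{j'}$. Given the subtrees of $j$ and $j'$, the variable $\Delta$ has a density bounded by $M$. So the first inequality fails with probability at most
$$4M\,\mathcal E_{2s_l}(\Delta_l-\Delta)\le8Ms_l2^{-n-J(i-l)}.$$
The second is treated in the same way, using (11). Summing over $l$ and over the pairs, $v$ is bad with probability at most $Cs2^{-n-J}$.

Let $\mathcal T$ be the part of $\mathcal T_{88s}(u)$ lying in the block, and let $\mathcal G$ be the event that it has no bad node. Applying Lemma 7 at each of at most $K/s$ levels gives
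$$\mathbb P(\mathcal G^c)\le C_K2^{-n-J}.\tag{12}$$

Suppose that $v$ is a good Max node; Min nodes are symmetric. If $j$ causes $j'$ to be cut in round $l$, then $\Delta_l>20s_l$. This implies $\Delta>12s_l\ge24s$, and hence $\Delta_U>0$. So a child that is best for $V$, or best for $U$, is never cut.

A child that survives round $l$ has been compared with the best child for $V$. Its loss $\Delta$ satisfies $\Delta/2-2s_l\le20s_l$, that is, $\Delta\le44s_l$. It follows that the final survivors lose at most $88s$. It also follows that a round $l\ge1$ is run only if two children have values within $88s_l$.

Thus, on $\mathcal G$, an uninterrupted step 3 calls Block only at nodes of $\mathcal T$, and returns $y=U_u$.

**The cost.** We prove the bound $(C_K+2)A^iB^n$, with $C_K$ as in (12). Given the subtrees of the children of $v$, the costs of their estimates are fixed, and two of their values are within $88s_l$ with probability at most $Cs_l$.

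By Lemma 7 and the induction hypotheses, the expected cost of an uninterrupted step 3 on the event $\mathcal G$ is therefore at most
$$C_K'\Big[2^i+A^iB^{n-1}+\sum_{l<i}2^{i-l}A^lB^{n+J(i-l)}\Big]\le A^iB^n.$$
The last inequality holds when $B$ is large and $A$ is large compared with $B^J$.

By Markov's inequality, step 3 is interrupted on $\mathcal G$ with probability at most $2^{-n-J}$. By step 4 and (12), the event $\mathcal G^c$ adds at most $C_KA^iB^n$ to the expected cost. Step 2 costs at most $(C_K+2)A^{i-1}B^{n+J}\le A^iB^n$. This proves the cost bound.

**The error.** When $y=U_u$, the output is the projection of $U_u$ on $[a-3s,a+3s]$. In all cases it is within $6s$ of this projection. Using (8), (10) and (12),
$$\begin{aligned}\mathbb E|O_u-U_u|&\le6s(C_K+1)2^{-n-J}+\mathcal E_{s/2}(U_u-V_u)+\mathcal E_{2s}(a-V_u)\\&\le\epsilon s2^{-n-1}\end{aligned}$$
for $J$ large. Adding (10) gives the second part of (9).

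Finally, Estimate runs Search with $z'$ in place of $z$. If $z'>z$, Theorem 2 with $k=nK/s$ gives $\mathcal E_{s/2}(V_u^{z'}-V_u^z)\le s2^{-n-1}$ for $K$ large. Together with (9), this proves (8). □

## 6 Finding the optimal line from noisy rewards

We now choose the moves one at a time. With bandit feedback the increments are not observed, so we build the evaluation from random rollouts.

**Theorem 4.** *Assume Q. There is $C=C(G,\varphi)$ such that, for all $1\le d\le D$ and $0<\beta\le1/2$, an algorithm knowing $G$ and $\varphi$ returns the first $d$ moves of the optimal line with probability at least $1-\beta$. It uses at most $(d/\beta)^C$ visits with exact feedback, or at most $D^2(d/\beta)^C$ trajectories with bandit feedback.*

*Proof.* Let $s=2^{-i}$. Suppose first that we can read an evaluation with $|W|\le s$ at the leaves, so that $|V^0-V|\le s$ everywhere. Starting at the root, we compute Estimate$(j,i,1,0)$ for each child $j$ and move to the best one. We do this $d$ times.

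By (8), the errors $e_j$ of these estimates relative to $V^0$ satisfy $\mathbb E|e_j|\le2s$. Call a node *ambiguous* if two of its children satisfy
$$|V_j^0-V_{j'}^0|\le|e_j|+|e_{j'}|+2s.$$
Conditioning on the subtrees of the children shows that this has probability at most $Cs$.

By Lemma 7 with $t=0$, the first $d$ nodes of the optimal line for $V^0$ include an ambiguous node with probability at most $Cds$. If they do not, the algorithm follows this line, and its $d$ moves are also optimal for $V$. By the same lemma and Theorem 3, the expected cost of the estimates along this line is at most $CdA^i$.

Take the smallest $i$ with $Cd2^{-i}\le\beta/3$, and stop after $N=\lceil3CdA^i/\beta\rceil$ visits. The failure probability is at most $2\beta/3$, and $N$ is polynomial in $d/\beta$. Taking $W=0$ settles the case of exact feedback.

For bandit feedback, let $\bar\mu_u$ be the mean reward of a trajectory that goes to $u$ and then moves uniformly at random. Let $\omega_u$ be an independent seed, uniform on $[-s,s]$, and take
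$$Z_u=2D\big(\bar\mu_u-\tfrac12\big)+\omega_u+\gamma_{h(u)}.$$
Then $W_u=\omega_u+\sum_v\pi_v\xi_v$, where $v$ ranges over the strict descendants of $u$ and $\pi_v$ is the probability that the rollout passes through $v$.

The sum of $\pi_v^2$ over the nodes $k$ levels below $u$ has expectation $q^k$, where $q<1$ is the mean inverse of the number of children. So $\mathbb EW_u^2\le1+q/(1-q)$. Hence $Z$ is an evaluation, with $|W|\le s$ at the leaves.

The first time $Z_u$ is needed, we replace $\bar\mu_u$ by the average of $n_0$ fresh rewards, add a fresh seed, and store the result. The sampling error in $Z_u$ has mean absolute value at most $D/\sqrt{n_0}$. Because the seed is uniform, the stored number and the ideal one have laws within $D/(2s\sqrt{n_0})$ in total variation, given the tree and the past.

The real and ideal runs can thus be coupled so that they differ with probability at most $ND/(2s\sqrt{n_0})$. This is at most $\beta/3$ for $n_0=\lceil(2ND/(s\beta))^2\rceil$. One further trajectory per visit reveals the available moves, so $N(n_0+1)$ trajectories suffice. □

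## 7 The threshold

It remains to check that, when each position has either one move or $b$ moves, Assumptions Q and F cover the two sides of a single point.

**Theorem 5.** *Let $b\ge3$ and $G(t)=pt+(1-p)t^b$. Let $\varphi$ be any even bounded density supported in $[-1,1]$.*

- *If $0<p<1/(b-1)$, then Q holds, and so do the upper bounds of Theorem 4.*
- *If $1/(b-1)<p<1$, then F holds, and so does the lower bound of Theorem 1.*

*Proof.* Write $a=b-1$ and $q=1-p$. Then $\rho-1=q(ap-1)$. We first show that
$$(1+s)^{1+1/a}>1+s+s/a+s^2/a^2\quad\text{for }0<s\le a.\tag{13}$$
The left side has a decreasing second derivative. So $[(1+s)^{1+1/a}-1-s-s/a]/s^2$ is decreasing, and it suffices to take $s=a$.

The claim is then $(1+a)^{1+1/a}>a+3$. For $a=2,3,4$, the left side exceeds $5.1$, $6.3$ and $7.4$ respectively. For $a\ge5$, it is at least $1+a+(1+1/a)\log(1+a)>a+3$.

**The case $p\le1/a$.** Suppose that $\Psi(t)=t$ for some $t\in(0,t_*)$. Let $x=H(t)$ and $y=1-t$. Then $0<x<y<1$ and $G(x)+y=G(y)+x=1$. These equations give
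$$x-x^b=y-y^b,\qquad p(y-y^b)=1-y-x^b.$$
Put $r=x/y$ and $s=r+\dots+r^a$. The first equation says that $y^{-a}=1+s$. Dividing the second by $y^b$ gives
$$ps=(1+s)^{1+1/a}-(1+s)-r^b.$$
The inequality of arithmetic and geometric means gives $r^b\le s^2/a^2$. So (13) forces $p>1/a$, a contradiction.

Thus $\Psi(t)-t$ has no zero in $(0,t_*)$. It is negative there, because $\rho\le1$ and, for $b\ge3$, $\Psi(t)=\rho t-pq\binom b2t^2+O(t^3)$.

Next, $H'(t_*)=p+qb(1-t_*)^a$ exceeds $1$ exactly when $1-t_*>y_0\stackrel{\rm def}{=}b^{-1/a}$. This is equivalent to $y_0+G(y_0)<1$. By (13) with $s=a$,
$$y_0+G(y_0)=y_0(1+p+q/b)\le y_0(1+2/b)<1.$$
Hence Q holds when $p<1/a$.

**The case $p>1/a$.** Let $R(t)=(1-t)^b-1+bt$. This function is increasing and satisfies $R(t)\ge t^2$. For every $p$,
$$\rho t-\Psi(t)=q\big(pR(t)-H(t)^b\big).\tag{14}$$
Let $H_c$ and $t_c$ denote $H$ and $t_*$ at $p=1/a$. By the previous case and (14), $H_c^b\le R/a$ on $[0,t_c]$. Since $H\le H_c$, we get $H^b\le R/a$ on this interval.

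For $t_c\le t\le t_*$, we have $H(t)\le1-t\le H_c(t_c)$. So again $H(t)^b\le R(t_c)/a\le R(t)/a$. By (14), $\rho t-\Psi(t)\ge q(p-1/a)t^2$ on $[0,t_*]$, which is F. □

**Remark 1.** The result can also be read in terms of the number $|\mathrm{Sub}(n)|$ of sub-optimal trajectories among the first $n$, as in [9]. Below the threshold, we apply Theorem 4 with $d=D$ and then repeat the line found. With probability at least $1-\beta$, $|\mathrm{Sub}(n)|\le(D/\beta)^C$ for all $n$. Above the threshold, we apply Theorem 1 to the most frequently played first move. For large $D$, every algorithm and every $n\le\exp(c\sqrt D)$, we get $|\mathrm{Sub}(n)|\ge n/2$ with probability at least $\beta_0$.

## 8 Conclusion

In the random games of Theorem 5, the cost of search depends on whether one player can keep the other in forced positions indefinitely. If not, each player avoids the rare events that favor the opponent, errors are damped on their way to the root, and high confidence cuts find the optimal line at polynomial cost. If so, the first move can depend on a forced line that no search of polynomial size detects.

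Several questions remain. Our proofs do not cover the critical point $p=1/(b-1)$, the endpoint $p=0$, or the offspring laws that satisfy neither Q nor F. We do not know whether $\exp(O(\sqrt D))$ samples suffice above the threshold. Finally, the exponent in Theorem 4 is not explicit, and Algorithm 1 is designed for the proof rather than for practical use.

## References

[1] L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning*, 2, 2019.

[2] E. Aïdékon. Convergence in law of the minimum of a branching random walk. *Annals of Probability*, 41, 2013.

[3] E. Aïdékon and Z. Shi. The Seneta–Heyde scaling for the branching random walk. *Annals of Probability*, 42, 2014.

[4] D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Annals of Applied Probability*, 15, 2005.

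[5] O. Angel, G. Ray, and Y. Spinka. A noisy min-max game on trees. arXiv:2605.11539, 2026.

[6] L. Attia, L. Lichev, D. Mitsche, R. Saona, and B. Ziliotto. Zero-sum random games on directed graphs. arXiv:2401.16252, 2024.

[7] M. Buro. ProbCut: an effective selective extension of the alpha-beta algorithm. *ICCA Journal*, 18, 1995.

[8] X. Chen. Existence, uniqueness, and asymptotic stability of traveling waves in nonlocal evolution equations. *Advances in Differential Equations*, 2, 1997.

[9] P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. *UAI*, 2007. arXiv:1408.2028.

[10] L. Devroye and O. Kamoun. Random minimax game trees. In *Random Discrete Structures*, Springer, 1996.

[11] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

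[12] P. Fife and J. B. McLeod. The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Archive for Rational Mechanics and Analysis*, 65, 1977.

[13] M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

[14] R. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 21, 1983.

[15] E. Kaufmann and W. Koolen. Monte-Carlo tree search by best arm identification. *NIPS*, 2017.

[16] D. Knuth and R. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 6, 1975.

[17] L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.

[18] S. Lalley and T. Sellke. A conditional limit theorem for the frontier of a branching Brownian motion. *Annals of Probability*, 15, 1987.

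[19] J. Martin and R. Stasiński. Minimax functions on Galton–Watson trees. arXiv:1806.07838, 2018.

[20] D. Nau. An investigation of the causes of pathology in games. *Artificial Intelligence*, 19, 1982.

[21] R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability*, 19, 2009.

[22] R. Ramanujan, A. Sabharwal, and B. Selman. On adversarial search spaces and sampling-based planning. *ICAPS*, 2010.
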